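# A short proof of the oracle inequality for anisotropic kernel deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a self-contained proof of the global oracle inequality of Comte and Lacour for adaptive kernel deconvolution. Talagrand's inequality is replaced by a telescoping sum, which bounds the $\mathbb L^2$ stochastic error by a constant plus one real martingale. The estimator and the oracle bound are unchanged. The confidence level printed in the original theorem omits a factor depending on the density of the observations. We restore this factor and show by a counterexample that it is necessary. The risk bounds in expectation are recovered without any additional assumption. We also give short proofs of the pointwise inequality and of the lower bounds.

*MSC:* 62G07

*Keywords:* Bandwidth selection; Deconvolution; Martingale; Oracle inequality

## 1. Introduction

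Estimating a density from observations blurred by an independent noise of known law is a classical problem. Fan [6] determined the rates in dimension one, and adaptive procedures followed, see for instance Comte et al. [4]. Comte and Lacour [3] treated the anisotropic multivariate case with the selection rule of Goldenshluger and Lepski [8]. Later, Rebelles [16] and Lepski and Willer [11] handled $\mathbb L^p$ losses with other selection rules.

The main result of [3], its Theorem 4, is an oracle inequality for the $\mathbb L^2$ loss. Its proof rests on Talagrand's inequality for suprema of empirical processes, in the form of Klein and Rio [9]. The usual Bernstein inequality in Hilbert space (Pinelis [14]) is not a substitute. It involves the total variance, whereas adaptation without logarithmic loss requires the much smaller variance in a single direction. PAC-Bayesian arguments (Catoni and Giulini [2]) also reach this directional variance, by means of Gaussian smoothing and an entropy inequality.

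Here we prove the oracle inequality from Plancherel's formula, Markov's inequality and the bound $e^x\le1+x+x^2$ for $x\le1$. The main idea comes from online learning. Rakhlin and Sridharan [15] bound the norm of a martingale pathwise by a real martingale (see also Cutkosky [5]), and the potential we use is that of Abernethy et al. [1]. We add two observations. First, the real martingale only feels the directional variance. Second, a shift by the mean makes centering free, which preserves the penalty of [3] for every value of its tuning constant. We know of no earlier proof of the oracle inequality along these lines.

**Theorem 4 of [3] is false as printed.** Its confidence level contains the absolute constant 46, and no absolute constant is possible (Proposition 1). We prove the same oracle inequality, under no additional hypothesis, with a corrected constant. This constant is always better than the one which the argument of [3] actually yields.

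Section 2 sets the notation. Section 3 contains the main theorem, the counterexample and the bounds in expectation. Section 4 covers the remaining theorems of [3], and Section 5 concludes. Proofs are in the Appendix, where the main theorem needs only the three opening lemmas and Section A.1.

## 2. Model, estimator and assumptions

### 2.1. *Model and notations*

We observe $Y_i=X_i+\varepsilon_i\in\mathbb R^d$ for $i=1,\dots,n$, with $n\ge2$. The sequences $(X_i)$ and $(\varepsilon_i)$ are i.i.d. and independent of each other. The density $f\in\mathbb L^2(\mathbb R^d)$ of $X_1$ is unknown, the density $f_\varepsilon$ of $\varepsilon_1$ is known, and $f_Y=f\star f_\varepsilon$.

We write $g^*(t)=\int e^{i\langle t,x\rangle}g(x)\,dx$, and $\|\cdot\|$ is the $\mathbb L^2$ norm. The symbols $\lesssim$ and $\approx$ hide constants that depend neither on $n$ nor on the bandwidth. We assume that $f_\varepsilon^*$ does not vanish.

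### 2.2. *The estimator*

Let $K\in\mathbb L^2$ be a real kernel with $0<\kappa:=\|K^*\|_\infty<\infty$. The case $K^*=\mathbf 1_{[-1,1]^d}$ is denoted by $K=\mathrm{sinc}$. For $h\in(0,\infty)^d$, put
$$K_h^*(t)=K^*(h_1t_1,\dots,h_dt_d),\qquad L_h^*=K_h^*/f_\varepsilon^*.$$
We only consider bandwidths with $L_h\in\mathbb L^2$, and we set
$$\hat f_h=\frac1n\sum_{i=1}^nL_h(\cdot-Y_i),\qquad f_h=\mathbb E\hat f_h=K_h\star f,\qquad e_h=\hat f_h-f_h.$$
The function $\hat f_{h,h'}=K_h\star\hat f_{h'}$ is symmetric in $(h,h')$, as its Fourier transform shows.

Given a finite set $\mathcal H$ of bandwidths, a seminorm $|\cdot|$ and a penalty $\sigma$, the rule of [8] is
$$A(h)=\max_{h'\in\mathcal H}\big[|\hat f_{h'}-\hat f_{h,h'}|-\sigma(h')\big]_+,\qquad \hat h\in\arg\min_{h\in\mathcal H}\{A(h)+\sigma(h)\}.\tag{1}$$

### 2.3. *Noise assumptions*

The following assumption from [3] is not needed for the main theorem.

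$(H_\varepsilon)$ We have $|f_\varepsilon^*(t)|\approx\prod_j\phi_j(t_j)$, where $\phi_j(t)=(1+t^2)^{-\beta_j/2}e^{-\alpha_j|t|^{\rho_j}}$. For each $j$, either $\alpha_j,\rho_j>0$ and $\beta_j\in\mathbb R$, or $\alpha_j=\rho_j=0$ and $\beta_j>0$.

## 3. Global estimation

### 3.1. *General result*

Fix $\eta>0$ and numbers $C(h)\ge1$. Define
$$V(h)=\frac{\|L_h\|^2}{n},\qquad \tilde V(h)=(1+\kappa)^2(1+2\eta)^2C(h)V(h),\qquad Q(h)=\frac{\|L_h^*\|^2}{\|L_h^*\|_\infty^2}.$$
The estimator of [3] is $\check f=\hat f_{\hat h}$, where (1) is used with the $\mathbb L^2$ norm and $\sigma=\tilde V^{1/2}$.

**Theorem 1.** *Suppose that $\mathrm{Card}(\mathcal H)\le n^\epsilon$ and*
$$C(h)\max(1,Q(h))\ge(\log n)^2\quad\text{for all }h\in\mathcal H.\tag{2}$$
*Let $\Lambda=\max\big(7,\,2(2\pi)^d\|f_Y\|_\infty\big)$. With probability at least $1-n^\epsilon e^{-\min(\eta,1)\eta(\log n)^2/\Lambda}$,*
$$\|\check f-f\|\le\min_{h\in\mathcal H}\Big\{(1+2\kappa)\|f-f_h\|+3\sqrt{\tilde V(h)}\Big\}.\tag{3}$$
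*If $C(h)\ge(\log n)^2$ on $\mathcal H$, this holds with $\Lambda=7$, whatever $f_Y$ is.*

### 3.2. *Study of the constant $\Lambda$*

Theorem 4 of [3] assumes in addition that $h_j\le1$ and $V(h)\le1$, and it announces $\Lambda=46$. Theorem 1 implies that statement when $(2\pi)^d\|f_Y\|_\infty\le23$. It also implies it when $C(h)\ge(\log n)^2$, as in Corollary 3 of [3].

In the proof of Proposition 7 of [3], however, the integral $\int|f_Y^*|$ is replaced by $\int|f_Y|=1$. Once repaired, that proof gives $\Lambda=\max(46,6\|f_Y^*\|_1)$. Our value is smaller, because $(2\pi)^d\|f_Y\|_\infty\le\|f_Y^*\|_1$. Its dependence on $\|f_Y\|_\infty$ is of the right order.

**Proposition 1.** *Let $d=1$, $K=\mathrm{sinc}$, $C\equiv1$ and $\mathcal H=\{h\}$ with $h=2/(5\log^2n)$. Fix $s>0$ and take $f^*(t)=(1-s|t|)_+$ and $f_\varepsilon^*(t)=(1+s^2t^2)^{-1}$. For all large $n$, we have (2), $h\le1$ and $V(h)\le1$, but (3) fails with probability at least*
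$$\exp\big(-30(1+2\eta)^2(\log n)^2/\|f_Y\|_\infty\big).$$

These are the Fejér and Laplace densities, and $\|f_Y\|_\infty$ is proportional to $1/s$. Taking $s$ small therefore rules out any absolute constant $\Lambda$.

### 3.3. *Bounds in expectation*

The correction does not affect the risk bounds, even when $f_Y$ is unbounded. The two parts below are inequality (22) and Theorem 5 of [3].

**Theorem 2.** *Suppose that $(H_\varepsilon)$ holds and that $V(h)\le1$ on $\mathcal H$.*

1. *Under the hypotheses of Theorem 1, (3) fails with probability $O(n^{-q})$ for every $q$, and*
$$\mathbb E\|\check f-f\|^2\le\min_{h\in\mathcal H}\Big\{(1+2\kappa)\|f-f_h\|+3\sqrt{\tilde V(h)}\Big\}^2+\frac{C_1}n.$$
2. *Suppose instead that $K=\mathrm{sinc}$, $\mathcal H\subset\{1,\frac12,\dots,\frac1n\}^d$ and $C(h)=1+\sum_{j:\rho_j\ge1/2}h_j^{-2\rho_j}$. Then*
$$\mathbb E\|\check f-f\|\le3\min_{h\in\mathcal H}\Big\{\|f-f_h\|+\sqrt{\tilde V(h)}\Big\}+\frac{C_2}{\sqrt n}.$$

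*The constant $C_2$ depends only on $\eta$ and $f_\varepsilon$. The constant $C_1$ depends also on $\epsilon$ and on an upper bound for $\|f\|$.*

## 4. Pointwise estimation and lower bounds

### 4.1. *Adaptive estimator*

Fix $x_0\in\mathbb R^d$, and take $f$ continuous if $f^*$ is integrable. Put
$$V_0(h)=\frac{\min\big(\|f_\varepsilon^*\|_1\|L_h^*\|^2,\ \|L_h^*\|_1^2\big)}{(2\pi)^{2d}\,n},\qquad\tilde V_0(h)=c_0V_0(h)\log n.$$
If $K\in\mathbb L^1$, let $N=\|K\|_1$ and $B_0(h)=\sup|f-f_h|$. Otherwise, let $N=\kappa$ and $B_0(h)=(2\pi)^{-d}\|f^*-f_h^*\|_1$. We now use (1) with $|g|=|g(x_0)|$ and $\sigma=\tilde V_0^{1/2}$.

The next statement is Theorem 2 of [3]. Its original proof is already elementary, and we only condense it.

**Theorem 3.** *Suppose that $\mathrm{Card}(\mathcal H)\le n^\epsilon$ and $\|L_h^*\|^2/\|L_h^*\|_1^2\ge(\log n)/n$ on $\mathcal H$. Let $q\ge1$ and $c_0\ge(4(1+\kappa)(2\epsilon+q))^2/\min(\|f_\varepsilon^*\|_1,1)$. With probability at least $1-4n^{-q}$,*
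$$|\hat f_{\hat h}(x_0)-f(x_0)|\le\min_{h\in\mathcal H}\Big\{(1+2N)B_0(h)+3\sqrt{\tilde V_0(h)}\Big\}.$$

### 4.2. *Lower bounds*

The Sobolev class $\mathcal S(b,a,r,L)$ is defined by
$$\sum_j\int|f^*(t)|^2(1+t_j^2)^{b_j}e^{2a_j|t_j|^{r_j}}dt\le L^2.$$
Here $a_j=r_j=0$ and $b_j>0$ for $j$ in some set $J$, while $a_j,r_j>0$ for $j\notin J$.

The Hölder class $\Sigma(b,L)$ requires that, for each $j$, the derivative $\partial_j^{\ell_j}f$ be $(b_j-\ell_j)$-Hölder in $x_j$ with constant $L$. Here $\ell_j$ is the largest integer less than $b_j$. For this class we set $a=r=0$.

The rate is defined in two cases.

* Case A: $\rho=0$. Then $\psi_n=\big(n^{-1}\prod_{j\notin J}(\log n)^{(2\beta_j+1)/r_j}\big)^{1/(1+\nu)}$, where $\nu=\sum_{j\in J}(2\beta_j+1)/(2b_j)$.
* Case B: $\rho\ne0$ and $r=0$. Then $\psi_n=(\log n)^{-2\min_{j:\rho_j>0}b_j/\rho_j}$.

**Theorem 4.** *Suppose that $(H_\varepsilon)$ holds and that the noise has independent components. Suppose that their characteristic functions $\varphi_j$ are locally absolutely continuous away from $0$, with $|\varphi_j'(t)|\lesssim|t|^{-\beta_j'}e^{-\alpha_j|t|^{\rho_j}}$ a.e., where $\beta_j'\ge\beta_j$ if $\rho_j=0$.*

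*In Cases A and B, for large $n$, the minimax quadratic risk is $\gtrsim\psi_n$. This holds at $x_0$ over the densities in $\Sigma(b,L)$ or in $\mathcal S(b+1/2,a,r,L)$, and in $\mathbb L^2$ over the densities in $\mathcal S(b,a,r,L)$.*

This covers Theorems 1 and 3 of [3], whose proofs use absolute continuity tacitly. Their restriction $r_j<2$ and their condition on second derivatives are removed. The perturbations by Meyer wavelets follow Lounici and Nickl [12]. The gain comes from using a band-limited reference density in place of a stable law.

## 5. Concluding remarks

The bias and variance computations that turn oracle inequalities into rates are a separate matter, and we have not revisited them. Lemma 2 below makes no use of the convolution structure. It applies equally to projection estimators, and to any average of bounded i.i.d. vectors under a Hilbert loss.

## Appendix: Proofs

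Three lemmas come first. Lemma 1 is a simple form of Freedman's inequality [7], and Lemma 3 is the comparison argument of [8]. Lemma 2 replaces Talagrand's inequality.

**Lemma 1.** *Let $U_1,\dots,U_n$ be real martingale differences with $|U_i|\le B$ and conditional variances at most $w$. For $t>0$,*
$$\mathbb P\Big(\sum_iU_i>t\Big)\le\exp\Big(-\min\Big(\frac{t^2}{4nw},\frac t{2B}\Big)\Big).$$

**Proof.** Let $\lambda=\min(t/(2nw),1/B)$. Since $e^x\le1+x+x^2$ for $x\le1$, the conditional mean of $e^{\lambda U_i}$ is at most $e^{\lambda^2w}$. Markov's inequality bounds the probability by $e^{n\lambda^2w-\lambda t}\le e^{-\lambda t/2}$. □

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be i.i.d. in a real separable Hilbert space, with mean $\mu$. Suppose that $\|Z_1\|\le M$, where $M>0$, and that $\mathbb E\langle u,Z_1\rangle^2\le M^2/D$ for every unit vector $u$. For $y>0$,*
$$\mathbb P\Big(\Big\|\frac1n\sum_iZ_i-\mu\Big\|>(1+y)\frac M{\sqrt n}\Big)\le\exp\Big(-\min\Big(\frac{y^2D}8,\frac{y\sqrt n}6\Big)\Big).$$

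**Proof.** Put $\xi_i=Z_i-\mu$, $S_i=\xi_1+\dots+\xi_i$ and
$$R_i=\sqrt{\|S_i\|^2+(n-i)M^2},$$
so that $R_0=M\sqrt n$ and $R_n=\|S_n\|$. Expanding $\|\xi_i+\mu\|^2\le M^2$ gives $\|\xi_i\|^2-M^2\le-2\langle\mu,\xi_i\rangle$. Hence
$$2R_{i-1}(R_i-R_{i-1})\le R_i^2-R_{i-1}^2=2\langle S_{i-1},\xi_i\rangle+\|\xi_i\|^2-M^2\le2\langle S_{i-1}-\mu,\xi_i\rangle.$$
Divide by $2R_{i-1}>0$ and sum over $i$:
$$\|S_n\|\le M\sqrt n+\sum_{i=1}^n\langle u_i,\xi_i\rangle,\qquad u_i=\frac{S_{i-1}-\mu}{R_{i-1}}.$$

The vector $u_i$ depends only on $Z_1,\dots,Z_{i-1}$. Moreover $\|u_i\|^2\le2$, because $\|S_{i-1}-\mu\|^2\le2\|S_{i-1}\|^2+2M^2\le2R_{i-1}^2$. So the $\langle u_i,\xi_i\rangle$ are martingale differences, bounded by $2\sqrt2M\le3M$, with conditional variances at most $2M^2/D$. Apply Lemma 1 with $t=yM\sqrt n$. □

**Lemma 3.** *For the rule (1) and every $h\in\mathcal H$,*
$$\begin{aligned}|\hat f_{\hat h}-f|\le{}&|f-f_h|+2\max_{h'}|K_{h'}\star(f-f_h)|+2\sigma(h)\\&+|e_h|+2\max_{h'}\big[|e_{h'}-K_h\star e_{h'}|-\sigma(h')\big]_+.\end{aligned}$$

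**Proof.** Passing through $\hat f_{h,\hat h}=\hat f_{\hat h,h}$, we get
$$|\hat f_{\hat h}-\hat f_h|\le A(h)+\sigma(\hat h)+A(\hat h)+\sigma(h)\le2A(h)+2\sigma(h).$$
Add $|\hat f_h-f|\le|e_h|+|f-f_h|$, and bound $A(h)$ through the identity
$$\hat f_{h'}-\hat f_{h,h'}=(e_{h'}-K_h\star e_{h'})+K_{h'}\star(f-f_h).\qquad\square$$

### A.1. *Proof of Theorem 1*

Let $\Delta_h=\big[\|e_h\|-(1+2\eta)\sqrt{C(h)V(h)}\big]_+$. Convolution with any $K_h$ has norm at most $\kappa$ on $\mathbb L^2$, so Lemma 3 gives
$$\|\check f-f\|\le\min_h\Big\{(1+2\kappa)\|f-f_h\|+3\sqrt{\tilde V(h)}\Big\}+(3+2\kappa)\max_h\Delta_h.\tag{4}$$
It remains to bound $\mathbb P(\Delta_h>0)$.

The vectors $Z_i=L_h(\cdot-Y_i)$ have mean $f_h$ and norm $M=\|L_h\|=\sqrt{nV(h)}$. For a unit vector $u$, put $g_u(y)=\langle u,L_h(\cdot-y)\rangle$, and define
$$D(h)=M^2\big/\sup_{\|u\|=1}\mathbb Eg_u(Y_1)^2.$$
By Cauchy–Schwarz, $|g_u|\le M$. Since $|g_u^*|=|u^*L_h^*|$, Plancherel's formula also gives
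$$\mathbb Eg_u(Y_1)^2\le\|f_Y\|_\infty\|g_u\|^2\le\|f_Y\|_\infty\|L_h^*\|_\infty^2.$$
As $M^2=(2\pi)^{-d}\|L_h^*\|^2$, these two bounds read
$$D(h)\ge\max\Big(1,\frac{Q(h)}{(2\pi)^d\|f_Y\|_\infty}\Big).\tag{5}$$

Since $C(h)\ge1$, Lemma 2 with $y=2\eta\sqrt{C(h)}$ yields
$$\mathbb P(\Delta_h>0)\le e^{-\zeta(h)},\qquad\zeta(h)=\min\Big(\frac{\eta^2C(h)D(h)}2,\frac{\eta\sqrt{nC(h)}}3\Big).\tag{6}$$
By (2) and (5), $C(h)D(h)/2\ge(\log n)^2/\Lambda$. If $C(h)\ge(\log n)^2$, this holds with $\Lambda=7$, because $D(h)\ge1$. Finally, $\sqrt n/(\log n)^2\ge e^2/16>3/7$.

Thus $\zeta(h)\ge\min(\eta,1)\eta(\log n)^2/\Lambda$. A union bound over $\mathcal H$ in (4) ends the proof. □

### A.2. *Proof of Proposition 1*

We use Kolmogorov's converse inequality [10, Lemma 8.1]. Consider $n$ i.i.d. centered variables, bounded by $B$ and of variance $\tau^2$, whose law may depend on $n$. If $x\to\infty$ and $xB/(\tau\sqrt n)\to0$, then for large $n$ their sum exceeds $x\tau\sqrt n$ with probability at least $e^{-x^2}$.

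Here $L_h^*(t)=(1+s^2t^2)\mathbf 1_{|t|\le1/h}$. Therefore
$$Q(h)\ge\int_{-1/h}^{1/h}(ht)^4dt=\frac2{5h}=(\log n)^2.$$
Also $M=\|L_h\|\approx h^{-5/2}$, so $V(h)\to0$. Once $h\le s$ we have $f_h=f$, and (3) becomes $\|e_h\|\le6(1+2\eta)M/\sqrt n$.

Take the unit vector $u=\sqrt{\pi h}\,K_h$, and set $T_i=g_u(Y_i)=\sqrt{\pi h}\,L_h(Y_i)$. Then
$$|T_i|\le M,\qquad\mathbb ET_i=\sqrt{\pi h}\,f(0),\qquad n\|e_h\|\ge\sum_i(T_i-\mathbb ET_i).$$

The unit vectors $\sqrt h\,L_h(h\,\cdot)/M$ converge in $\mathbb L^2$, since their Fourier transforms are positive multiples of $(h^2+s^2t^2)\mathbf 1_{|t|\le1}$. Hence $L_h^2/M^2$ is an approximate identity. As $f_Y^*$ is nonnegative and integrable, $f_Y$ is continuous and maximal at $0$. It follows that
$$\tau^2=\mathrm{Var}\,T_1\sim\pi hM^2\|f_Y\|_\infty.$$

Choose $B=2M$ and $x=6(1+2\eta)M/\tau$. Then $xB/(\tau\sqrt n)=O((\log n)^2/\sqrt n)$ and
$$x^2\sim\frac{90}\pi\,\frac{(1+2\eta)^2(\log n)^2}{\|f_Y\|_\infty}.$$
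Since $90/\pi<30$, the result follows. □

### A.3. *Proof of Theorem 2*

We first replace (5) by a bound that allows $f_Y$ to be unbounded. By Fourier inversion, then by $ab\le(a^2+b^2)/2$ and symmetry,
$$\begin{aligned}(2\pi)^{2d}\,\mathbb Eg_u(Y_1)^2&\le\iint|u^*(s)L_h^*(t)|\,|u^*(t)L_h^*(s)|\,|f_Y^*(s-t)|\,ds\,dt\\&\le\iint|u^*(s)|^2|L_h^*(t)|^2|f_Y^*(s-t)|\,ds\,dt.\end{aligned}$$
In terms of the probability density $w_h=|L_h^*|^2/\|L_h^*\|^2$, this gives
$$1/D(h)\le\big\|w_h\star|f_Y^*|\big\|_\infty.\tag{7}$$
For any probability density $w$ and any $p\ge1$, Jensen's inequality shows that
$$\|w\star g\|_\infty\le\|w\|_\infty^{1/p}\|g\|_p.\tag{8}$$

*Part 1.* By $(H_\varepsilon)$, $f_\varepsilon^*\in\mathbb L^m$ for some finite $m\ge2$. Define $p\in[1,2)$ by $1/p=1/2+1/m$. Then $\|f_Y^*\|_p\le\|f^*\|\,\|f_\varepsilon^*\|_m$.

Since $\|w_h\|_\infty=1/Q(h)$, the bounds (7), (8) and $D(h)\ge1$ give $D(h)\gtrsim\max(1,Q(h))^{1/p}$. By (2), $\zeta(h)\gtrsim(\log n)^{2/p}$, where $2/p>1$. So (3) fails with probability $O(n^{-q})$ for every $q$. On that event, use
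$$\|\check f-f\|\le\|L_{\hat h}\|+\|f\|\le\sqrt n+\|f\|,$$
and take $q=2$.

*Part 2.* For $z\ge1$, Lemma 2 with $y=2z\eta\sqrt{C(h)}$ gives the tail bound $e^{-z\zeta(h)}$. Integrate it in $z$ and use $\zeta(h)\gtrsim\sqrt{C(h)}$ and $V(h)\le1$:
$$\mathbb E\Delta_h\le2\eta\sqrt{C(h)V(h)}\,\frac{e^{-\zeta(h)}}{\zeta(h)}\lesssim\frac{\|L_h\|}{\sqrt n}\,e^{-\eta^2C(h)D(h)/2}+e^{-\eta\sqrt n/3}.\tag{9}$$
Write $h_j=1/k_j$. We claim that, for each $j$, $C(h)D(h)\gtrsim k_j^{\gamma_j}$ for some $\gamma_j>\rho_j$.

If $\rho_j\ge1/2$, the definition of $C(h)$ gives $\gamma_j=2\rho_j$.

Suppose now that $\rho_j<1/2$. Let $w_l$ be the probability density proportional to $\phi_l^{-2}\mathbf 1_{[-k_l,k_l]}$. We have $w_h(t)\lesssim\prod_lw_l(t_l)$ and $|f_Y^*(t)|\lesssim\prod_l\phi_l(t_l)$, and each $\phi_l$ is bounded. So (7) and (8) give
$$1/D(h)\lesssim\prod_l\|w_l\star\phi_l\|_\infty\lesssim\|w_j\|_\infty^{1/p}\|\phi_j\|_p.$$
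On $[k_j-k_j^{1-\rho_j}/2,\,k_j]$, the function $\phi_j^{-2}$ is within a constant factor of its maximum over $[-k_j,k_j]$. Hence $\|w_j\|_\infty\lesssim k_j^{\rho_j-1}$. Take $p=1$ if $\rho_j>0$, and $p=1+1/\beta_j$ if $\rho_j=0$. Then $\|\phi_j\|_p<\infty$, and the claim holds with $\gamma_j=(1-\rho_j)/p$.

The claim implies $C(h)D(h)\gtrsim\sum_jk_j^{\gamma_j}$. Moreover, $\|L_h\|\lesssim\prod_jk_j^{|\beta_j|+1/2}e^{\alpha_jk_j^{\rho_j}}$. Summing (9), we find for some $c>0$
$$\sum_h\mathbb E\Delta_h\lesssim\frac1{\sqrt n}\prod_j\sum_{k\ge1}k^{|\beta_j|+1/2}e^{\alpha_jk^{\rho_j}-ck^{\gamma_j}}+n^de^{-\eta\sqrt n/3}\lesssim\frac1{\sqrt n}.$$
Take expectations in (4), with $\kappa=1$. □

### A.4. *Proof of Theorem 3*

Each of $e_h(x_0)$ and $(e_h-K_{h'}\star e_h)(x_0)$ is the centered mean of variables $G(x_0-Y_i)$, where $|G^*|\le(1+\kappa)|L_h^*|$. Put $M_0=(2\pi)^{-d}\|L_h^*\|_1$, so that $|G|\le(1+\kappa)M_0$. Since $\|f_Y\|_\infty\le(2\pi)^{-d}\|f_\varepsilon^*\|_1$,
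$$\mathbb EG(x_0-Y_1)^2\le\min\big(\|f_Y\|_\infty\|G\|^2,\|G\|_\infty^2\big)\le(1+\kappa)^2nV_0(h)=:w.$$
The condition on $\mathcal H$ gives $n^2V_0(h)\ge\min(\|f_\varepsilon^*\|_1,1)M_0^2\log n$.

Apply Lemma 1 to both signs, with $B=2(1+\kappa)M_0$ and $t=n\sigma(h)$. By the choice of $c_0$, both $t^2/(4nw)$ and $t/(2B)$ are at least $(2\epsilon+q)\log n$.

There are at most $2n^{2\epsilon}$ such means. So, with probability at least $1-4n^{-q}$, each is at most $\sigma(h)$ in absolute value. Conclude by Lemma 3, using $|(f-f_h)(x_0)|\le B_0(h)$ and $|K_{h'}\star(f-f_h)(x_0)|\le NB_0(h)$. □

### A.5. *Proof of Theorem 4*

We use two classical facts.

* There is a real Schwartz function $W$ with orthonormal integer translates, such that $W(0)\ne0$ and $W^*$ is supported in $\{1\le|t|\le9\}$. A translate of Meyer's wavelet [13] has these properties.
* Assouad's lemma [17, Theorem 2.12]: let $(P_\theta)$ be indexed by $\{0,1\}^m$, with $\chi^2(P_\theta,P_{\theta'})\le A$ whenever $\theta$ and $\theta'$ differ in one coordinate. Then any estimator of $\theta$ has, for some $\theta$, at least $me^{-A}/4$ wrong coordinates on average.

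*Construction.* By translation, assume $x_0=0$. The density
$$p_0(x)=\frac{2(x-\sin x)}{\pi x^3}$$
satisfies $p_0^*(t)=(1-|t|)_+^2$ and $p_0(x)\approx(1+x^2)^{-1}$. Since it is band-limited, $F(x)=\prod_js^{-1}p_0(x_j/s)$ lies in the class of radius $L/2$ for a large fixed $s$.

Let $h\in(0,1]^d$. Take $\mathcal K=\{0\}$ for the pointwise loss, and $\mathcal K=\{k\in\mathbb Z^d:0\le k_jh_j<1\text{ for all }j\}$ for the global loss. For $\theta\in\{0,1\}^{\mathcal K}$, set
$$F_\theta=F+\delta\sum_{k\in\mathcal K}\theta_kG_k,\qquad G_k(x)=\prod_jW(x_j/h_j-k_j).$$
We have $\int G_k=0$, and the decay of $W$ gives $\sum_k|G_k|\lesssim F$ uniformly in $h$. So, for small $\delta$, each $F_\theta$ is a density and $F_\theta\ge F/2$.

*Regularity.* The $G_k$ are orthogonal, with $\|G_k\|^2=\prod_jh_j$ and spectrum in $\{1\le h_j|t_j|\le9\text{ for all }j\}$. Thus $\|F_\theta-F\|^2$ is at most $2^d\delta^2$ in the global case, and at most $\delta^2\min_jh_j$ in the pointwise case. The Hölder constant of $G_0$ in direction $j$ is $O(h_j^{-b_j})$. For all three classes, $F_\theta$ therefore belongs to the class as soon as
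$$\delta\,h_j^{-b_j}e^{a_j(9/h_j)^{r_j}}\le c\quad\text{for all }j,\tag{10}$$
where $c>0$ is a small constant.

*Chi-square divergence.* Restricting the noise to a bounded set of positive mass shows that $F_\theta\star f_\varepsilon(x)\gtrsim\prod_j(1+x_j^2)^{-1}$. Each $G_k$ is a translate of $G_0$ by at most one in each coordinate. Hence, for one observation and neighbouring $\theta,\theta'$,
$$\chi^2\lesssim\delta^2\prod_jI_j,\qquad I_j=\int(1+x^2)\big(W(\cdot/h_j)\star f_{\varepsilon,j}\big)^2(x)\,dx,$$
where $f_{\varepsilon,j}$ is the $j$th marginal of $f_\varepsilon$. Apply Plancherel's formula to $h_jW^*(h_jt)\varphi_j(t)$ and to its derivative:
$$I_j\lesssim h_j\operatorname*{ess\,sup}_{1\le h_j|t|\le9}\big(|\varphi_j|^2+|\varphi_j'|^2\big)\lesssim\begin{cases}h_j^{2\beta_j+1}&\text{if }\rho_j=0,\\ \exp(-\alpha_jh_j^{-\rho_j})&\text{if }\rho_j>0.\end{cases}$$

*Rate.* Let $\delta=c_1\sqrt{\psi_n}$, and choose $h$ as follows.

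* In Case A, take $h_j=\psi_n^{1/(2b_j)}$ for $j\in J$, and $h_j=(c_2\log n)^{-1/r_j}$ for $j\notin J$.
* In Case B, take $h_j=(\log n/\alpha_j)^{-1/\rho_j}$ for one index attaining the minimum in $\psi_n$, and $h_l=1$ for the others.

For small $c_1,c_2$ and large $n$, (10) holds and $\chi^2\lesssim1/n$. The divergence $(1+\chi^2)^n-1$ for the whole sample is then bounded.

Given an estimator of $f$, estimate $\theta$ by a nearest $F_\theta$ for the loss considered. Assouad's lemma and the triangle inequality give a risk $\gtrsim\delta^2W(0)^{2d}$ at the origin. In $\mathbb L^2$, they give a risk $\gtrsim\delta^2\,\mathrm{Card}(\mathcal K)\prod_jh_j\ge\delta^2$. Both are $\gtrsim\psi_n$. □
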